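\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\allowdisplaybreaks

\begin{document}

\title{\bf Global nonnegative controllability of quasilinear parabolic equations under multiplicative mobile controls: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $y_t-\dv(a(y)\nabla y)=uy\chi_{\omega(t)}$ with Dirichlet conditions on a bounded domain of any dimension. The coefficient $a$ is continuous, bounded below by a positive constant, and of at most polynomial growth. For every nonzero nonnegative initial state in $L^2$, we characterize the prescribed measurable supports $\omega(t)$ for which bounded controls reach a dense set of nonnegative states at time $T$. The support must approach almost every point parabolically as $t\to T$. It must also intercept almost every Brownian path that starts where the initial state is positive and stays in the domain. We further characterize the supports for which every nonnegative $L^2$ state is reached exactly, by controls that may be unbounded as $t\to T$. Neither criterion depends on $a$. For a ball of fixed radius moving along a right-continuous path, both reduce to an elementary covering condition.
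\end{abstract}

\noindent{\bf Keywords: Quasilinear parabolic equation, Global controllability, Multiplicative control, Mobile support, Nonnegative additive control}

\section{Introduction and main results}\label{s1}

Quasilinear parabolic equations with an unconstrained additive control are locally controllable in any time \cite{Bec,LZ}. A sign constraint on the control produces a waiting time. This was found for the heat equation in \cite{LTZ}, and studied for semilinear and quasilinear equations in \cite{PZ} and \cite{NC}.

A multiplicative control carries a sign constraint of its own, since it preserves the nonnegativity of the state. For semilinear equations controlled on the whole domain, approximate controllability between states of one sign is studied in \cite{Kha,Flo,DPU}. Fern\'andez and Khapalov \cite{FK} showed that this property fails for the one-dimensional heat equation controlled on a fixed proper subinterval. They recovered it by letting the subinterval jump at times adapted to the data. Li and Gao \cite{LG} treated a degenerate linear equation in the same setting. The work closest to ours is that of Liu \cite{Liu}. Its main result, Theorem 1.2, states approximate controllability of the one-dimensional quasilinear equation for small, compatible initial data in $C^{2+\sigma/2}$. There the diffusion coefficient is uniformly positive and $C^2$ with bounded first and second derivatives, and the motion is again chosen together with the control. Here we remove the restrictions on the size and regularity of the data and on the dimension, and we determine exactly which prescribed supports give controllability.

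Let $\Omega\subset\R^n$, $n\ge1$, be bounded, open and connected, let $T>0$, and put $Q_T=\Omega\times(0,T)$. The system is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t-\dv(a(y)\nabla y)=u(x,t)\,y\,\chi_{\omega(t)}(x)&\text{in }Q_T,\\[1mm]
y=0&\text{on }\partial\Omega\times(0,T),\\[1mm]
y(0)=y_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
where $y_0$ belongs to the cone $L^2_+(\Omega)$ of nonnegative functions in $L^2(\Omega)$. Throughout, for some $\rho,M>0$ and $p\ge0$,
\begin{equation}\label{a}
a\in C([0,\infty)),\qquad \rho\le a(s)\le M(1+s)^p\quad(s\ge0).
\end{equation}
The coefficients of \cite{Liu} satisfy \eqref{a} with $p=1$. The only standing assumption on the support is that
$$G=\{(x,t)\in Q_T:\ x\in\omega(t)\}$$
is a Borel set. Solutions are defined in Section \ref{s2}. We write
$$\mathcal R(y_0)=\{y(T):\ y\text{ solves \eqref{sys} for some }u\in L^\infty(Q_T)\}.$$

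Two properties of $G$ will matter. Let $\Gamma_\delta(x)=\{(\xi,t):|\xi-x|^2<T-t<\delta\}$. The first property is the \emph{approach condition}
\begin{equation}\label{app}
\text{for a.e. }x\in\Omega,\qquad |G\cap\Gamma_\delta(x)|>0\quad\text{for every }\delta>0.
\end{equation}
For the second, let $X$ be, under $\mathbb P_{x,s}$, the Brownian motion generated by $\Delta$ with $X_s=x$. We say that $G$ \emph{screens} a measurable set $D\subset\Omega$ on $(s,T)$ if, for a.e. $x\in D$,
\begin{equation}\label{scr}
\mathbb P_{x,s}\big(X_t\in\Omega\text{ for all }t\in[s,T],\ \text{ and }X_t\notin\omega(t)\text{ for a.e. }t\in(s,T)\big)=0.
\end{equation}

We begin with an obstruction, which already affects small targets.

\begin{theorem}\label{t1}
Suppose that \eqref{app} fails. For every $\eta>0$ there is a measurable $y_d$ with $0\le y_d\le\eta$ that is not in the $L^2$-closure of $\bigcup_{y_0\in L^2_+(\Omega)}\mathcal R(y_0)$.
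\end{theorem}

Our main theorem is the following characterization.

\begin{theorem}\label{t2}
Let $y_0\in L^2_+(\Omega)$, $y_0\not\equiv0$. Then $\mathcal R(y_0)$ is dense in $L^2_+(\Omega)$ if and only if \eqref{app} holds and $G$ screens $\{y_0>0\}$ on $(0,T)$. If $|G\setminus\operatorname{int}G|=0$, the same is true with controls restricted to $C_c^\infty(\operatorname{int}G)$.
\end{theorem}

Starting from $y_0\not\equiv0$, a bounded control always produces a bounded, continuous, strictly positive final state. For exact controllability we therefore enlarge the class of controls. We say that $y_d$ is \emph{reached exactly} from $y_0$ if there is a control $u$, bounded on $Q_{T'}$ for each $T'<T$, such that $y(t)\to y_d$ in $L^2(\Omega)$ as $t\to T$.

\begin{theorem}\label{t3}
Let $y_0\in L^2_+(\Omega)$, $y_0\not\equiv0$. The following are equivalent:
\begin{enumerate}
\item[(i)] every $y_d\in L^2_+(\Omega)$ is reached exactly from $y_0$;
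\item[(ii)] the state $0$ is reached exactly from $y_0$;
\item[(iii)] $G$ screens $\Omega$ on $(s,T)$ for every $s\in(0,T)$.
\end{enumerate}
They imply that $\mathcal R(y_0)$ is dense in $L^2_+(\Omega)$. This theorem does not need the upper bound in \eqref{a}.
\end{theorem}

For supports of fixed size the conditions become elementary.

\begin{corollary}\label{cor}
Let $\omega(t)=\Omega\cap B_\ell(\gamma(t))$, where $\ell>0$ and $\gamma:[0,T)\to\overline\Omega$ is right-continuous. Let $y_0\in L^2_+(\Omega)$, $y_0\not\equiv0$. The density of $\mathcal R(y_0)$ in $L^2_+(\Omega)$, and the exact reachability of all of $L^2_+(\Omega)$, are each equivalent to
\begin{equation}\label{cov}
\liminf_{t\to T}|x-\gamma(t)|\le\ell\qquad\text{for every }x\in\Omega.
\end{equation}
In that case, controls in $C_c^\infty(\operatorname{int}G)$ suffice for density.
\end{corollary}

\begin{remark}
In \cite{FK,Liu}, $\Omega=(0,1)$ and $\omega(t)=(r(t),r(t)+l)$. Let $r$ run cyclically through finitely many positions whose closed intervals cover $[0,1]$, with jumps at the times $T(1-2^{-j})$. Then \eqref{cov} holds, so this one motion serves all $a$, all $y_0\not\equiv0$, all targets and all accuracies. Each smooth approximating control vanishes near $T$. Stopping the motion there leaves a path with finitely many jumps. Thus the approximate controllability stated in \cite[Theorem 1.2]{Liu} holds, with $C^\infty$ controls, for every nonzero $y_0\in L^2_+(0,1)$. The case $y_0=0$ must be excluded, because $\mathcal R(0)=\{0\}$.
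\end{remark}

\begin{remark}
For general supports the conditions are distinct. Take $y_0>0$. The set $G_1=\Omega\times(0,T/2)$ screens $\Omega$ on $(0,T)$ but violates \eqref{app}. Let $G_2\subset\Omega\times(T/2,T)$ be a union of neighborhoods of the points of a dense sequence. It satisfies \eqref{app}. The graph of $X$ hits a given point with probability zero, so for sufficiently small neighborhoods $G_2$ screens $\Omega$ neither on $(0,T)$ nor on $(T/2,T)$. The set $G_1\cup G_2$ then gives approximate but not exact controllability.
\end{remark}

The plan of first damping the state and then adding a nonnegative source $f$, realized by $u=f/y$, comes from \cite{FK}. Conditions of the type \eqref{app} occur in the theory of sets of determination for harmonic and caloric functions; see Bonsall \cite{Bon} and Rano\v sov\'a \cite{Ran}. We also use sawtooth regions from the theory of boundary limits \cite{St}, Aleksandrov's reflection (see \cite{Vaz}), and logarithmic estimates in the manner of Nash and Moser \cite{Nash,Mos}.

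Section \ref{s2} collects the estimates for the quasilinear equation and proves Theorem \ref{t1}. Section \ref{s3} builds targets from nonnegative sources under \eqref{app}. Section \ref{s4} shows that screening is equivalent to the possibility of damping the state, whatever the diffusion coefficient. The remaining results are proved in Section \ref{s5}.

\section{Noncontrollability of system \eqref{sys} in $L^2_+(\Omega)$}\label{s2}

We write $\|\cdot\|_q$ for $L^q$ norms, $d_E$ for the distance to a set $E$, and
$$A(s)=\int_0^sa(\tau)\,d\tau,\qquad P_r(x,t)=B_r(x)\times(t-r^2,t+r^2).$$
The sets $P_r$ are the balls of the parabolic distance $\max\{|x-x'|,|t-t'|^{1/2}\}$.

On a bounded connected open set $U$, consider
\begin{equation}\label{gen}
y_t-\Delta A(y)=cy+f\ \text{ in }U\times(s,T),\qquad y=0\ \text{ on }\partial U\times(s,T),\qquad y(s)=y_s,
\end{equation}
with $c,f$ bounded, $f\ge0$ and $y_s\in L^2_+(U)$. A \emph{solution} is a nonnegative function $y\in C([s,T];L^2(U))\cap L^2(s,T;H^1_0(U))$ with $y(s)=y_s$, bounded on $U\times(s',T)$ for each $s'>s$, that satisfies the equation in distributions. The next two lemmas are standard.

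\begin{lemma}\label{basic}
Problem \eqref{gen} has a unique solution, and the following hold.
\begin{enumerate}
\item[(i)] $y_t\in L^2(U\times(s',T))$ for $s'>s$, and $y$ is bounded if $y_s$ is.
\item[(ii)] If $y_1,y_2$ are solutions with the same $c\le0$ and with sources $f_1,f_2$, then
$$\|(y_1-y_2)_+(t)\|_1\le\|(y_1-y_2)_+(s)\|_1+\int_s^t\|(f_1-f_2)_+\|_1.$$
\item[(iii)] $y$ is continuous in $U\times(s,T]$, and strictly positive there if $y_s\not\equiv0$.
\item[(iv)] If $f=0$, then $\|y(t)\|_\infty\le C_0e^{\|c_+\|_\infty(t-s)}(t-s)^{-n/2}\|y_s\|_1$, where $C_0=C_0(n,\rho)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Comparison]\label{kato}
Let $y_1,y_2\in C([s,T];L^2(U))\cap L^2(s,T;H^1(U))$ be bounded and nonnegative, with $\partial_ty_i\in L^2(U\times(s',T))$ for $s'>s$. Suppose that $\partial_ty_i-\Delta A(y_i)=h_i\in L^\infty$ and $(y_1-y_2)_+\in L^2(s,T;H^1_0(U))$. Then, for $t\le T$ and smooth $\zeta\ge0$ on $\R^n\times[s,t]$,
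$$\Big[\int_U(y_1-y_2)_+\zeta\Big]_s^t\le\int_s^t\!\!\int_U\Big((y_1-y_2)_+\zeta_t+(A(y_1)-A(y_2))_+\Delta\zeta+(h_1-h_2)\chi_{\{y_1>y_2\}}\zeta\Big).$$
\end{lemma}

We recall why they hold in this generality; see \cite{LSU,Vaz} for the underlying theory. Lemma \ref{kato} follows by testing with $\zeta\min\{1,k(A(y_1)-A(y_2))_+\}$ and letting $k\to\infty$. Applied with $\zeta=1$ on $(s',T)$, $s'\downarrow s$, it gives uniqueness and (ii). On $(s',T)$ a solution satisfies a linear equation with the bounded coefficient $a(y)\ge\rho$. Hence (iii) follows from interior H\"older continuity and Harnack's inequality \cite{Mos}. Part (iv) is Nash's estimate \cite{Nash}, whose constant involves only the lower ellipticity bound. For bounded $y_s$, existence and (i) follow by approximating $U$, $a$ and the data by smooth ones. The required bounds come from the maximum principle and the multipliers $y$ and $(t-s)A(y)_t$. For general $y_s$, one takes the monotone limit of the solutions with data $\min\{y_s,k\}$, using the energy estimate and Nash's estimate. No growth condition on $a$ is involved.

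We next show that a small mass stays near its starting point, however concentrated it is. This needs an argument because $a$ may be unbounded.

\begin{lemma}\label{bump}
Given $K\ge0$ and $\e\in(0,\frac12]$, there is $L=L(n,a,K,\e)\ge6$ with the following properties. Let $\alpha\in[0,K]$ and $0<T-s\le2r^2$, and let all balls have a common center.
\begin{enumerate}
\item[(i)] Let $w$ solve $w_t-\Delta A(\alpha+w)=f$ in $B_{Lr}\times(s,T)$ with zero boundary values. Assume that $w(s)$ and $f$ are bounded, nonnegative, and vanish for $x\notin B_r$, and that $\mu:=\int w(s)+\iint f\le|B_r|$. Then $\int w(T)\ge(1-\e)\mu$.
\item[(ii)] Let $y$ be a bounded solution of \eqref{gen} with $c=0$ and $U\supset B_{Lr}$. If $y\ge\alpha$ in $B_{Lr}\times(s,T)$, then
$$\min\Big\{\int_{B_r}(y(s)-\alpha),\,|B_r|\Big\}\le2\int_{B_{Lr}}(y(T)-\alpha).$$
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{bump}]
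(i) The problem for $w$ is \eqref{gen} with coefficient $a(\alpha+\cdot)$, so $\int w(t)\le\mu$. Put the center at $0$, and take $3r\le|x|<Lr$ and $x'\in B_r$. Let $H$ be the half-space of points closer to $x$ than to $x'$, and let $\sigma$ be the reflection in $\partial H$. Then $H\cap B_r=\emptyset$, and $\sigma$ maps $H\cap B_{Lr}$ into $B_{Lr}$. In $H\cap B_{Lr}$ the function $w$ has zero initial value and zero source, and $w\le w\circ\sigma$ on the boundary. Lemma \ref{kato} gives $w(x,t)\le w(x',t)$. Averaging over $x'$, we find $w(x,t)\le\mu/|B_r|\le1$.

Choose $\zeta\in C_c^\infty(B_{Lr})$ with $0\le\zeta\le1$, $\zeta=1$ on $B_{Lr/2}$ and $|\Delta\zeta|\le C(Lr)^{-2}$. Since $w\le1$ where $\Delta\zeta\ne0$,
$$\int w(T)\zeta=\mu+\iint\big(A(\alpha+w)-A(\alpha)\big)\Delta\zeta\ge\mu-2CL^{-2}\mu\max_{[0,K+1]}a.$$
It suffices to take $L$ large.

(ii) Let $\mu$ be the left side. Apply (i) with $f=0$ and $w(s)=\nu(y(s)-\alpha)\chi_{B_r}$, where $\nu\in[0,1]$ is chosen to give mass $\mu$. By comparison, $\alpha+w\le y$.
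\end{proof}

For $K\ge0$ set
$$\Phi_K(s)=\int_0^s(A(\tau)-A(K))_+\,d\tau.$$
Since $a\ge\rho$,
\begin{equation}\label{Phi}
\frac\rho2(s-K)_+^2\le\Phi_K(s)\le\frac1{2\rho}(A(s)-A(K))_+^2.
\end{equation}
Part (ii) of the next lemma is the only place where the growth condition on $a$ is used.

\begin{lemma}\label{energy}
Let $y$ be a bounded solution of \eqref{gen}. Put $h=cy+f$ and $v=(A(y)-A(K))_+$.
\begin{enumerate}
\item[(i)] If $\zeta\ge0$ is Lipschitz on $\overline U\times[t_1,t_2]$ and $h\zeta=0$ a.e., then
\begin{equation}\label{cacc}
\Big[\int_U\Phi_K(y)\zeta^2\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}\!\!\int_U|\nabla(v\zeta)|^2\le\int_{t_1}^{t_2}\!\!\int_Uv^2\big(|\nabla\zeta|^2+\rho^{-1}\zeta|\zeta_t|\big).
\end{equation}
\item[(ii)] Let $h=0$ a.e. in $P_{2r}(x_0,t_0)\subset U\times(s,T)$, and let $0<\eta\le1$. If $\int_{B_{2r}(x_0)}(y(t)-K)_+\le\eta r^n$ for $|t-t_0|<4r^2$, then
$$\iint_{P_r(x_0,t_0)}v^2\le C(n,a,K)\,\eta^2r^{n+2}.$$
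\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{energy}]
For (i), test with $v\zeta^2$. Then use \eqref{Phi} and $\nabla v\cdot\nabla(v\zeta^2)=|\nabla(v\zeta)|^2-v^2|\nabla\zeta|^2$.

For (ii), parabolic scaling reduces to $r=1$. Put $\bar v=v/\eta$. By \eqref{a}, $\bar v\le C(1+(y-K)_+/\eta)^{p+1}$. Hence $\int_{B_2}\bar v^{1/(p+1)}\le C$ at each time. Let $N=2(n+1)(p+1)$, take $\xi\in C_c^\infty(P_2)$ with $0\le\xi\le1$ and $\xi=1$ on $P_1$, and put $q=\bar v\xi^N$. By \eqref{cacc} with $\zeta=\xi^N$,
$$I:=\iint|\nabla q|^2\le C\iint\bar v^2\xi^{2N-2}=C\iint q^{2-2/N}\bar v^{2/N}.$$
At each time, H\"older's and Sobolev's inequalities give
$$\int q^{2-2/N}\bar v^{2/N}\le C\|q\|_{2+2/n}^{2-2/N}\Big(\int_{B_2}\bar v^{1/(p+1)}\Big)^{1/(n+1)}\le C\|\nabla q\|_2^{2-2/N}.$$
Thus $I\le CI^{1-1/N}$. As $I$ is finite, $I\le C$, and Poincar\'e's inequality concludes the proof.
\end{proof}

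For the rest of this section, suppose that \eqref{app} fails. The sets $\{x\in\Omega:|G\cap\Gamma_\delta(x)|=0\}$ are relatively closed and increase as $\delta\downarrow0$. One of them contains a compact set $E$ with $|E|>0$. After decreasing $\delta\in(0,T)$, we have
\begin{equation}\label{saw}
S:=\{(x,t):d_E(x)^2<T-t<\delta\}\subset Q_T,\qquad|G\cap S|=0,
\end{equation}
because $S$ is a countable union of sets $\Gamma_\delta(x)$ with $x\in E$. Fix $L$ from Lemma \ref{bump} with $K=0$ and $\e=\frac12$. Constants $C$ below depend only on $n$ and $a$.

Each nonempty compact set $F$ has a regularized distance $\tilde d_F$ \cite[Ch.~VI, \S2]{St}. It is smooth off $F$ and satisfies $d_F\le\tilde d_F\le Cd_F$ and $|\nabla\tilde d_F|+d_F|\nabla^2\tilde d_F|\le C$, with $C$ independent of $F$. Let $\beta$ be smooth with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Then $\zeta_F=\beta(\tilde d_F/\sqrt{T-t})$ is smooth for $t<T$. For some $c_1=c_1(n)\in(0,\frac14]$,
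\begin{equation}\label{cut}
\begin{gathered}
\zeta_F=1\ \text{ if }d_F\le c_1\sqrt{T-t},\qquad\zeta_F=0\ \text{ if }d_F\ge\tfrac12\sqrt{T-t},\\
|\partial_t\zeta_F|+|\nabla\zeta_F|^2+|\Delta\zeta_F|\le\frac C{T-t}.
\end{gathered}
\end{equation}

Near a density point of $E$, a fixed part of the mass survives under every control.

\begin{lemma}\label{back}
There is $\e_0=\e_0(n,a)>0$ with the following property. Suppose that
\begin{equation}\label{dens}
x_0\in E,\qquad2r^2<\delta,\qquad B_{Lr}(x_0)\subset\Omega,\qquad|B_{Lr}(x_0)\setminus E|\le\e_0r^n.
\end{equation}
Then every solution of \eqref{sys} with $u\in L^\infty(Q_T)$ satisfies
$$\min\Big\{\int_{B_r(x_0)}y(s),\,|B_r|\Big\}\le4\int_{B_{Lr}(x_0)}y(T)\qquad\text{whenever }r^2/8\le T-s\le2r^2.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{back}]
Write $B=B_{Lr}(x_0)$ and let $\mu$ be the left side. Define $w$ as in the proof of Lemma \ref{bump}(ii), with $\alpha=0$. Then $w(s)\le y(s)$ and $\int_Bw(T)\ge\mu/2$. By Lemma \ref{basic}(iv) and $\mu\le|B_r|$,
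\begin{equation}\label{wb}
w+A(w)\le C\mu r^{-n}\qquad\text{for }T-t\le r^2/16.
\end{equation}
For $x\in B$, the set $B\setminus E$ contains a ball of radius $d_E(x)/2$. Hence $d_E\le C\e_0^{1/n}r$ on $B$. For small $\e_0$ it follows that $\zeta_E=1$ on $B$ whenever $T-t\ge r^2/16$.

By \eqref{cut}, the integral $\int_s^T(|\partial_t\zeta_E|+|\Delta\zeta_E|)(x,t)\,dt$ vanishes for $x\in E$. It is at most $C$ for $x\notin E$, since only times with $4d_E(x)^2\le T-t\le c_1^{-2}d_E(x)^2$ contribute. Moreover $\zeta_E\chi_G=0$ a.e. for $t>s$, by \eqref{saw}. Apply Lemma \ref{kato} to $w$ and $y$ in $B$ with $\zeta=\zeta_E$, use \eqref{wb}, and let $t\to T$. This gives
$$\int_{B\cap E}(w-y)_+(T)\le C\mu r^{-n}|B\setminus E|\le C\e_0\mu.$$
Also $\int_{B\setminus E}w(T)\le C\e_0\mu$ by \eqref{wb}. Therefore $\int_By(T)\ge\mu/2-2C\e_0\mu\ge\mu/4$ for small $\e_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
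We show that rapidly oscillating targets cannot all be approximated. By the Lebesgue density theorem and Egorov's theorem, there are a compact set $E'\subset E$ with $|E'|>0$ and $r_0>0$ such that \eqref{dens} holds for all $x_0\in E'$ and $r\le r_0$. Put $\lambda=c_1/4$. We may decrease $\eta$ so that $8\eta L^n<1$ and $8\eta|B_L|\lambda^{-n}\le1$.

Fix $\theta\in(0,1)$ and $R\in(0,r_0]$. Let $H_k=\{x\in\Omega:kx_1\in\mathbb Z+(0,\theta)\}$, so that $\chi_{H_k}\rightharpoonup\theta$ in $L^2(\Omega)$. If the theorem is false, there are solutions $y_k$ with
$$e_k:=y_k(T)-\eta\chi_{H_k}\to0\quad\text{in }L^2(\Omega).$$
Extend $e_k$ by zero, and let $\mathcal M$ be the Hardy--Littlewood maximal operator. The sets $F_k=\{x\in E':\mathcal Me_k(x)\le\eta\}$ are compact, and $|E'\setminus F_k|\to0$. Take $k$ large and write $F=F_k$, $y=y_k$.

\emph{Step 1. Local bounds.} For $x_0\in F$ and $r\le r_0$ we have $\int_{B_{Lr}(x_0)}y(T)\le2\eta|B_{Lr}|$. Since $8\eta L^n<1$, Lemma \ref{back} gives
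\begin{equation}\label{mass}
\int_{B_r(x_0)}y(s)\le8\eta|B_{Lr}|\qquad(r^2/8\le T-s\le2r^2).
\end{equation}
By weak convergence, the mean of $y_k(T)$ over $B_{LR}(x_0)$ tends to $\theta\eta$, uniformly in $x_0\in E'$. So for $r=R$ and large $k$, \eqref{mass} also holds with $\theta\eta$ in place of $\eta$.

Define
$$W_r=\{(x,t):\ d_F(x)\le\tfrac12\sqrt{T-t},\ \ r^2/4\le T-t\le r^2\}.$$
Let $(x,t)\in W_r$, and let $x_0\in F$ be nearest to $x$. Since $\lambda\le1/16$, the cylinder $P_{2\lambda r}(x,t)$ lies both in $S$ and in $B_r(x_0)\times(T-2r^2,T-r^2/8)$. Lemma \ref{energy}(ii) with $K=0$ yields
\begin{equation}\label{box}
\iint_{P_{\lambda r}(x,t)}A(y)^2\le C\eta^2r^{n+2},
\end{equation}
with an additional factor $\theta^2$ on the right when $r=R$.

\emph{Step 2. Summation.} Let $W_r'=W_r\cap\{d_F\ge c_1\sqrt{T-t}\}$. Each of $W_r'$ and $W_R$ is covered, with bounded overlap, by cylinders as in \eqref{box} centered in it: take a maximal separated set of centers for the parabolic distance. On $W'_r$ we have $2\lambda r\le d_F\le r/2$. Consequently
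$$r^{-2}\iint_{W_r'}A(y)^2\le C\eta^2|\{\lambda r<d_F<r\}|,\qquad R^{-2}\iint_{W_R}A(y)^2\le C\theta^2\eta^2|\{d_F<R\}|.$$
Let $\vartheta(t)$ be $0$ for $t\le T-R^2$, $1$ for $t\ge T-R^2/4$, and affine in between. Apply \eqref{cacc} with $K=0$, $\zeta=\vartheta\zeta_F$, $t_1=T-R^2$ and $t_2\to T$. The derivatives of $\zeta_F$ contribute only on the sets $W'_{2^{-i}R}$, $i\ge0$, and that of $\vartheta$ only on $W_R$. The sets $\{\lambda2^{-i}R<d_F<2^{-i}R\}$ have bounded overlap. Hence
$$\frac\rho2\int_Fy(T)^2\le C\eta^2|\{0<d_F<R\}|+C\theta^2\eta^2|\{d_F<R\}|.$$

\emph{Step 3. Contradiction.} Note that $\{0<d_F<R\}\subset\{d_{E'}<R\}\setminus F$. Letting $k\to\infty$, we obtain
$$\frac\rho2\,\theta|E'|\le C\big(|\{d_{E'}<R\}|-|E'|\big)+C\theta^2|\{d_{E'}<R\}|.$$
Since $E'$ is compact, letting $R\to0$ gives $\rho\theta/2\le C\theta^2$. This is false for small $\theta$.
\end{proof}

\section{Approximate controllability by nonnegative additive controls}\label{s3}

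In this section \eqref{app} holds, and $y_0\in L^2_+(\Omega)$ is fixed and nonzero. A solution of \eqref{sys} is called \emph{admissible} if its control is bounded and vanishes for $t$ near $T$.

Let $y$ be admissible, with control $u=0$ on $(s,T)$, $s>0$. Let $f\ge0$ be bounded, vanish off $G$, and have compact support in $\Omega\times(s,T)$. Define $\hat y=y$ up to time $s$, and continue it by $\hat y_t-\Delta A(\hat y)=f$. By Lemma \ref{basic}, $\hat y\ge y$, and $\hat y$ has a positive lower bound on the support of $f$. So $\hat y$ is admissible, with control $u+f/\hat y$. We call this operation \emph{adding the source $f$}.

\begin{proposition}\label{create}
Let $y^0$ be admissible, and let $g\in C(\Omega)$ be bounded with $g\ge y^0(T)$. Then $g$ lies in the $L^2$-closure of $\mathcal R(y_0)$.
\end{proposition}

The set $G$ may be very sparse, so the sources may have to be very concentrated. We fill the gap below $g$ in finitely many rounds, keeping track of the overshoot. Put $K=\sup g$ and
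$$\mathcal D(y)=\int_\Omega(g-y(T))_+,\qquad\mathcal O(y)=\int_\Omega(y(T)-g)_+,\qquad\mathcal E(y)=\int_\Omega\Phi_K(y(T)).$$

\begin{lemma}\label{step}
For each $\e\in(0,\frac14)$ there is $\mu_0>0$ with the following property. If $y$ is admissible and $|\{y(T)<g-\e\}|>\e$, then there are an admissible $\hat y$ and $\mu\ge\mu_0$ such that
\begin{equation}\label{three}
\mathcal D(\hat y)\le\mathcal D(y)-(1-2\e)\mu,\qquad\mathcal O(\hat y)\le\mathcal O(y)+2\e\mu,\qquad\mathcal E(\hat y)\le\mathcal E(y)+\e\mu.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{step}]
Take $L$ from Lemma \ref{bump} for these $K$ and $\e$. Choose $\kappa>0$ with
$$2^nC_0\kappa\le\e,\qquad8\kappa<|B_1|,\qquad8\cdot24^n\kappa\le1,\qquad C_1\kappa\le\e/2,$$
where $C_1=C_1(n,a,K)$ is the constant in \eqref{C1} below. Set $\mu_0=3^{-n}\e\kappa/(2|B_L|)$. None of these numbers depends on $y$.

\emph{Step 1. Placing the sources.} Take an open set $O\Subset\{y(T)<g-\e\}$ with $|O|>\e$. By continuity, there is $s\in(0,T)$ such that:
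\begin{itemize}
\item the control of $y$ vanishes on $(s,T)$;
\item $\int_\Omega\Phi_K(y(s))\le\mathcal E(y)+\e\mu_0/2$;
\item the oscillation of $y$ on $B\times[s,T]$ is at most $\e\kappa/|B_L|$, for every ball $B\subset O$ of radius at most $L\sqrt{T-s}$.
\end{itemize}
Consider the balls $B_{Lr}(\xi)\subset O$ such that $2r^2<T-s$ and every neighborhood of $(\xi,T-r^2)$ meets $G$ in positive measure. By \eqref{app}, they cover almost all of $O$. The Vitali covering lemma gives finitely many disjoint ones, $U_j=B_{Lr_j}(x_j)$, with $\sum|U_j|\ge3^{-n}\e$. Put
$$t_j=T-r_j^2,\qquad\mu_j=\kappa r_j^n,\qquad\alpha_j=\inf_{U_j\times[s,T]}y\in[0,K].$$
Then
\begin{equation}\label{osc}
\sum_j\mu_j\ge2\mu_0,\qquad0\le\int_{U_j}(y(T)-\alpha_j)\le\e\mu_j.
\end{equation}
Let $f_j$ be the constant multiple of $\chi_{G\cap P_{r_j/4}(x_j,t_j)}$ with integral $\mu_j$. For a set $J$ of indices, let $y^J$ be obtained from $y$ by adding the source $\sum_{j\in J}f_j$, and put $\mu_J=\sum_{j\in J}\mu_j$. By Lemma \ref{basic}(ii), $y^J$ increases with $J$, and
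\begin{equation}\label{tot}
\int_\Omega(y^J(T)-y(T))\le\mu_J.
\end{equation}

\emph{Step 2. The first two inequalities hold for every $J$.} Let $w_j$ solve $w_t-\Delta A(\alpha_j+w)=f_j$ in $U_j\times(T-2r_j^2,T)$, with zero initial and boundary values. The source vanishes for $t>T-\frac{15}{16}r_j^2$. Lemmas \ref{bump}(i) and \ref{basic}(iv) give
$$\int w_j(T)\ge(1-\e)\mu_j,\qquad w_j(T)\le2^nC_0\kappa\le\e.$$
In particular $g\ge\alpha_j+w_j(T)$ in $U_j$. For $j\in J$, comparison gives $y^J(T)\ge\alpha_j+w_j(T)$ there as well. By \eqref{osc},
$$\int_{U_j}(g-y^J(T))_+\le\int_{U_j}(g-\alpha_j-w_j(T))\le\int_{U_j}(g-y(T))_+-(1-2\e)\mu_j.$$
Since $y^J\ge y$ everywhere, $\mathcal D(y^J)\le\mathcal D(y)-(1-2\e)\mu_J$. The identity $\mathcal O(y)-\mathcal D(y)=\int(y(T)-g)$ and \eqref{tot} then give $\mathcal O(y^J)\le\mathcal O(y)+2\e\mu_J$.

\emph{Step 3. Choice of $J$.} Let $\bar y$ be the solution with all the sources added. By \eqref{osc} and \eqref{tot}, $\sum_j\int_{U_j}(\bar y(T)-\alpha_j)\le2\sum_j\mu_j$, and each term is nonnegative. Set
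$$J=\Big\{j:\int_{U_j}(\bar y(T)-\alpha_j)\le4\mu_j\Big\},\qquad\hat y=y^J,\qquad\mu=\mu_J.$$
Chebyshev's inequality gives $\mu\ge\frac12\sum_j\mu_j\ge\mu_0$. For $j\in J$ we have $\alpha_j\le\hat y\le\bar y$ in $U_j\times(s,T)$. Since $8\kappa<|B_1|$, Lemma \ref{bump}(ii) yields
\begin{equation}\label{loc}
\int_{B_{r_j}(x_j)}(\hat y(t)-K)_+\le\int_{B_{r_j}(x_j)}(\hat y(t)-\alpha_j)\le8\kappa r_j^n\qquad(T-2r_j^2<t<T).
\end{equation}

\emph{Step 4. The third inequality.} For $j\in J$, let $N_j=P_{r_j/2}(x_j,t_j)\setminus P_{r_j/3}(x_j,t_j)$. Cover $N_j$ by at most $C(n)$ cylinders of radius $r_j/24$ centered in $N_j$. Their doubles lie in $P_{r_j}(x_j,t_j)\setminus P_{r_j/4}(x_j,t_j)$, where no source acts. By \eqref{loc}, Lemma \ref{energy}(ii) applies with $\eta=8\cdot24^n\kappa$, and
$$\iint_{N_j}(A(\hat y)-A(K))_+^2\le C\kappa^2r_j^{n+2}.$$
Choose $\zeta$ with values in $[0,1]$ that vanishes on each $P_{r_j/3}(x_j,t_j)$, $j\in J$, equals $1$ outside $\bigcup_{j\in J}P_{r_j/2}(x_j,t_j)$, and satisfies $|\nabla\zeta|^2+|\zeta_t|\le Cr_j^{-2}$ on $N_j$. Inequality \eqref{cacc} on $(s,T)$ gives
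\begin{equation}\label{C1}
\mathcal E(\hat y)\le\int_\Omega\Phi_K(y(s))+C_1\kappa^2\sum_{j\in J}r_j^n\le\mathcal E(y)+\frac{\e\mu_0}2+C_1\kappa\mu.
\end{equation}
This completes the proof of \eqref{three}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{create}]
We have $\mathcal O(y^0)=\mathcal E(y^0)=0$ and $\mathcal D(y^0)\le\|g\|_1$. Starting from $y^0$, apply Lemma \ref{step} as long as its hypothesis holds. By the first inequality in \eqref{three}, the numbers $\mu$ sum to at most $2\|g\|_1$. Each is at least $\mu_0$, so the process stops. It ends with an admissible $y$ such that $|\{y(T)<g-\e\}|\le\e$. Hence
$$\mathcal D(y)\le\e(|\Omega|+K),\qquad\mathcal O(y)\le4\e\|g\|_1,\qquad\mathcal E(y)\le2\e\|g\|_1.$$
Since $0\le g\le K$, we have $|y(T)-g|^2\le2K|y(T)-g|+2(y(T)-K)_+^2$. By \eqref{Phi}, $\|y(T)-g\|_2^2\le C\e$ with $C$ independent of $\e$.
\end{proof}

\section{Approximate null controllability by multiplicative controls}\label{s4}

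Under the control $u=-m$, the coefficient $a(y)$ depends on $m$, and we have no uniform regularity for it. We therefore need an estimate that is uniform over measurable coefficients.

Fix $s\in[0,T)$. Let $b(x,t)$ be measurable and bounded between positive constants, let $V(x,t)\ge0$ be bounded and measurable, and let $D\subset\Omega$ have positive measure. Consider
\begin{equation}\label{lin}
\phi_t-\dv(b\nabla\phi)+V\phi=0\ \text{ in }\Omega\times(s,T),\qquad\phi=0\ \text{ on }\partial\Omega\times(s,T),\qquad\phi(s)=\chi_D,
\end{equation}
and put $Z(b,V,D)=|\Omega|^{-1}\int_\Omega\phi(T)\in(0,1]$. By duality and the Feynman--Kac formula \cite{Sim},
$$Z(1,m\chi_G,D)=\frac1{|\Omega|}\int_D\mathbb E_{x,s}\Big[e^{-m\int_s^T\chi_G(X_t,t)\,dt};\ X_t\in\Omega\text{ for all }t\in[s,T]\Big]dx.$$
Dominated convergence shows that
\begin{equation}\label{FK}
G\text{ screens }D\text{ on }(s,T)\quad\Longleftrightarrow\quad\lim_{m\to\infty}Z(1,m\chi_G,D)=0.
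\end{equation}

\begin{lemma}\label{transfer}
If $0<\lambda\le b_1,b_2\le\Lambda$, then for all $V$ and $D$ as above,
$$Z(b_2,V,D)\ge Z(b_1,V,D)^{\,2+4\Lambda^2/\lambda^2}.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{transfer}]
Let $\phi$ and $z$ solve \eqref{lin} with $b_1$ and $b_2$, respectively. Let $\psi$ solve the backward Dirichlet problem
$$-\psi_t-\dv(b_1\nabla\psi)+V\psi=0,\qquad\psi(T)=1.$$
All three functions take values in $(0,1]$ in $\Omega\times(s,T)$. The quantity $\int\phi\psi$ is constant in time and equals $Z_1:=\int\phi(T)$. We use $\phi\psi$ as the weight in a logarithmic estimate. Up to normalization, it is the density of the $b_1$-diffusion conditioned to survive.

For $\tau>0$ put $\xi=\nabla z/(z+\tau)$. Test the three equations with $\psi\log(z+\tau)$ (for $\phi$), $\phi\log(z+\tau)$ (for $\psi$) and $\phi\psi/(z+\tau)$ (for $z$). These functions are bounded and belong to $L^2(s,T;H^1_0(\Omega))$, and the chain rule is justified by mollification in time. We get
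\begin{equation}\label{log}
\frac d{dt}\int\phi\psi\log(z+\tau)=\int\Big(b_2\phi\psi|\xi|^2-\big[(b_1+b_2)\psi\nabla\phi+(b_2-b_1)\phi\nabla\psi\big]\cdot\xi-\frac{V\phi\psi z}{z+\tau}\Big).
\end{equation}

First use this identity in the special case $b_2=b_1$, $z=\phi$. It gives
$$\frac d{dt}\int\phi\psi\log(\phi+\tau)\le-\int\frac{\lambda\psi|\nabla\phi|^2+V\phi^2\psi}{\phi+\tau}.$$
At time $s$, the integral on the left equals $Z_1\log(1+\tau)$. Set $H=Z_1\log(|\Omega|/Z_1)\ge0$. By Jensen's inequality, $-\int_\Omega q\log q\le H$ for every $q\ge0$ with integral $Z_1$. Integrating in time and letting $\tau\downarrow0$, we obtain
\begin{equation}\label{f1}
\iint\Big(\lambda\frac{\psi|\nabla\phi|^2}\phi+V\phi\psi\Big)\le-\int\phi(T)\log\phi(T)\le H.
\end{equation}
The same computation with time reversed, applied to $\int\phi\psi\log(\psi+\tau)$, gives
\begin{equation}\label{f2}
\lambda\iint\frac{\phi|\nabla\psi|^2}\psi\le-\int_D\psi(s)\log\psi(s)\le H.
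\end{equation}

Now return to general $b_2$. Completing the square in $\xi$ shows that the integrand in \eqref{log} is at least
$$-\frac{2\Lambda^2}\lambda\Big(\frac{\psi|\nabla\phi|^2}\phi+\frac{\phi|\nabla\psi|^2}\psi\Big)-V\phi\psi.$$
The initial value of $\int\phi\psi\log(z+\tau)$ is nonnegative. So \eqref{f1} and \eqref{f2} imply
$$\int\phi(T)\log(z(T)+\tau)\ge-(1+4\Lambda^2/\lambda^2)H.$$
Apply Jensen's inequality with the probability density $\phi(T)/Z_1$, and use $\phi\le1$:
$$\tau+\frac1{Z_1}\int z(T)\ge\Big(\frac{Z_1}{|\Omega|}\Big)^{1+4\Lambda^2/\lambda^2}.$$
Letting $\tau\downarrow0$ proves the lemma.
\end{proof}

The lemma may be used in both directions. Thus, if the coefficients $b_m$ lie between two fixed positive constants, \eqref{FK} becomes
\begin{equation}\label{FK2}
G\text{ screens }D\text{ on }(s,T)\quad\Longleftrightarrow\quad\lim_{m\to\infty}Z(b_m,m\chi_G,D)=0.
\end{equation}

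\begin{proposition}\label{damp}
Consider \eqref{sys} on $(s,T)$ with initial state $y_s\in L^2_+(\Omega)$, $y_s\not\equiv0$. Let $y^m$ be the solution with $u=-m$. The following are equivalent:
\begin{enumerate}
\item[(a)] $G$ screens $\{y_s>0\}$ on $(s,T)$;
\item[(b)] $y^m(T)\to0$ in $L^2(\Omega)$ as $m\to\infty$;
\item[(c)] the infimum of $\|y(T)\|_2$ over all bounded controls is zero.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{damp}]
By Lemma \ref{kato}, the solution with control $u$ dominates $y^m$ for all $m\ge\|u\|_\infty$. So (b) and (c) are equivalent. Put $D=\{y_s>0\}$.

Assume (a). Let $w$ be the solution with $u=-m$ and $w(s)=\min\{y_s,k\}\le k\chi_D$. Then $0\le w\le k$, so $b_m=a(w)$ has bounds independent of $m$. The linear comparison principle and Lemma \ref{basic}(ii) give
$$\|y^m(T)\|_1\le k|\Omega|\,Z(b_m,m\chi_G,D)+\|(y_s-k)_+\|_1.$$
Let $m\to\infty$, using \eqref{FK2}, and then let $k\to\infty$. We find $y^m(T)\to0$ in $L^1$. By Lemma \ref{basic}(iv) these functions are uniformly bounded, so (b) follows.

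Assume (b). Let $D_k=\{y_s>1/k\}$, with $k$ so large that $|D_k|>0$. Let $w$ be the solution with $u=-m$ and $w(s)=k^{-1}\chi_{D_k}$. Then $w\le\min\{y^m,1/k\}$. With $b_m=a(w)$,
$$|\Omega|\,Z(b_m,m\chi_G,D_k)=k\|w(T)\|_1\to0\qquad(m\to\infty).$$
By \eqref{FK2}, $G$ screens every $D_k$, and hence their union $D$.
\end{proof}

\section{Global controllability of system \eqref{sys}}\label{s5}

\begin{proof}[Proof of Theorem \ref{t2}]
If $\mathcal R(y_0)$ is dense, Theorem \ref{t1} gives \eqref{app}, and Proposition \ref{damp} gives the screening condition.

Conversely, assume both conditions. Let $y_d\in L^2_+(\Omega)$ and $\e>0$. Choose a nonnegative $z\in C_c(\Omega)$ with $\|z-y_d\|_2<\e$. By Proposition \ref{damp} and continuity in time, there are $m$ and $s\in(0,T)$ with $\|y^m(s)\|_2<\e$. Switch the control off at time $s$. The free evolution does not increase the $L^2$ norm, so we obtain an admissible $y^0$ with $\|y^0(T)\|_2<\e$. By Proposition \ref{create}, the function $g=y^0(T)+z$ lies in the closure of $\mathcal R(y_0)$. Since $\|g-y_d\|_2<2\e$, density follows.

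Finally, suppose that $|G\setminus\operatorname{int}G|=0$, and let $u$ be a bounded control with solution $y$. There are uniformly bounded $u_k\in C_c^\infty(\operatorname{int}G)$ with $u_k\to u\chi_G$ a.e. By Lemma \ref{kato} and Gronwall's inequality, their solutions satisfy
$$\|y_k(T)-y(T)\|_1\le C\iint_{Q_T}|u_k-u\chi_G|\,y\to0.$$
Lemma \ref{basic}(iv) upgrades this to convergence in $L^2(\Omega)$. So the two classes of controls have reachable sets with the same closure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We use only Lemmas \ref{basic} and \ref{kato} and Section \ref{s4}, none of which needs the growth condition. Clearly (i) implies (ii).

\emph{Step 1. (ii) implies (iii).} Let $y(t)\to0$ as $t\to T$, and fix $s\in(0,T)$. Switching the control off at a time $T'>s$ close to $T$ gives a bounded control with arbitrarily small final state. The state at time $s$ is unchanged, and it is positive throughout $\Omega$. By Proposition \ref{damp}, $G$ screens $\Omega$ on $(s,T)$.

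\emph{Step 2. (iii) implies density.} We use a relaxation feedback of the kind known as nudging in data assimilation \cite{AOT}. Given $y_d\in L^2_+(\Omega)$, choose nonnegative $z_k\in C_c^\infty(\Omega)$ converging to $y_d$ in $L^2$. Let $y^0$ be the uncontrolled solution, and let $s_0=T/2$.

Suppose that $s_{k-1}$ and a solution $y^{k-1}$ with bounded control have been constructed. Let $K_k$ be a common upper bound for $z_k$ and for $y^{k-1}$ on $\Omega\times(T/2,T)$, and let $\Lambda_k=\max_{[0,K_k]}a$. Choose $s_k\in(s_{k-1},T)$ with
$$T-s_k\le\frac1k,\qquad\|y^{k-1}(s_k)-y^{k-1}(T)\|_2\le\frac1k,\qquad\Lambda_k(T-s_k)\|\nabla z_k\|_2^2\le\frac1{k^2}.$$
Let $y^k=y^{k-1}$ up to time $s_k$. For $m>0$, continue it as the solution of
$$y_t-\Delta A(y)=m\chi_G(z_k-y),$$
which has the form \eqref{gen}. By comparison, $0\le y^k\le K_k$ on $(s_k,T)$. By Lemma \ref{basic}(iii), $y^k$ has a positive lower bound on $\operatorname{supp}z_k\times[s_k,T]$. So it solves \eqref{sys} there with the bounded control $u=m(z_k/y^k-1)$.

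Put $b=a(y^k)$, so that $\rho\le b\le\Lambda_k$ on $(s_k,T)$ for every $m$. Let $\mathcal L=\partial_t-\dv(b\nabla\cdot)+m\chi_G$. Write $y^k-z_k=w_1+w_2$, with zero boundary values and
$$\mathcal Lw_1=0,\quad w_1(s_k)=y^{k-1}(s_k)-z_k,\qquad\mathcal Lw_2=\dv(b\nabla z_k),\quad w_2(s_k)=0.$$
As in \cite[Lemma 3.1]{Liu}, testing with $w_2$ gives $\frac d{dt}\|w_2\|_2^2\le\int b|\nabla z_k|^2$. Hence $\|w_2(t)\|_2\le1/k$ for every $m$. The norm $\|w_1(t)\|_2$ is nonincreasing. Since $|w_1(s_k)|\le K_k$, comparison with \eqref{lin} on $(s_k,T)$ gives
$$\|w_1(T)\|_2^2\le K_k^2|\Omega|\,Z(b,m\chi_G,\Omega).$$
By (iii) and \eqref{FK2}, we can fix $m$ so large that $\|w_1(T)\|_2\le1/k$. Then $\|y^k(T)-z_k\|_2\le2/k$. In particular $y^k(T)\to y_d$, so $\mathcal R(y_0)$ is dense.

\emph{Step 3. (iii) implies (i).} For $k\ge2$ and $t\in[s_k,T]$, the preceding estimates give
$$\|y^k(t)-z_k\|_2\le\|y^{k-1}(s_k)-z_k\|_2+\frac1k\le\frac2k+\frac2{k-1}+\|z_{k-1}-z_k\|_2.$$
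The right side tends to zero. Define $y=y^k$ on $[0,s_{k+1}]$, and define the control in the same way. These definitions are consistent, the control is bounded on each $Q_{T'}$ with $T'<T$, and $y(t)\to y_d$ in $L^2(\Omega)$ as $t\to T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\mathcal K$ be the compact set of cluster points of $\gamma(t)$ as $t\to T$. The left side of \eqref{cov} equals $d_{\mathcal K}(x)$.

Exact reachability implies density by Theorem \ref{t3}, and density implies \eqref{app} by Theorem \ref{t1}. Under \eqref{app}, the point $(x,T)$ lies in $\overline G$ for a.e. $x\in\Omega$. Hence $d_{\mathcal K}\le\ell$ a.e. in $\Omega$, and \eqref{cov} follows by continuity.

Conversely, assume \eqref{cov} and fix $s\in(0,T)$. The set $\{d_{\mathcal K}=\ell\}$ is null, because $|\nabla d_{\mathcal K}|=1$ a.e. off $\mathcal K$, while the gradient of a Lipschitz function vanishes a.e. on each level set. Since $X_T$ has a density, almost every path that stays in $\Omega$ satisfies $d_{\mathcal K}(X_T)<\ell$. By continuity of the path, $|X_t-\gamma(t)|<\ell$ for some $t\in(s,T)$. By right-continuity of $\gamma$, this persists on a time interval of positive length. So $G$ screens $\Omega$ on $(s,T)$, and Theorem \ref{t3} gives exact reachability.

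A right-continuous path has at most countably many discontinuities. Therefore $|G\setminus\operatorname{int}G|=0$, and the last assertion follows from Theorem \ref{t2}.
\end{proof}

\end{document}
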